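# A Cube-Root Law for Certified Accuracy against Data Poisoning Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

A certified defense against data poisoning guarantees a minimum accuracy on a testing dataset when an attacker changes a bounded number of training examples. Certifying the testing examples jointly can give a better guarantee than certifying them one at a time. In this work, we determine how good the guarantee can be when labels are noisy. Suppose there are $n$ training and $t$ testing examples, and the attacker sees both and poisons a fraction $\eta\ge\sqrt{2/n}$ of the training examples. We prove that, in the worst case, every deterministic algorithm falls short of the best hypothesis in a class of VC dimension $d$ by order
$$\min\Big\{1,\ \eta+\sqrt{d/n}+1/\sqrt t+(d\eta/t)^{1/3}\Big\}.$$
We match this bound up to logarithmic factors for every class on a finite domain, and for every class against label flipping. For arbitrary classes and arbitrary poisoning, we show that the optimal shortfall tends to zero exactly when this expression does.

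## 1 Introduction

In a data poisoning attack, an attacker edits part of a training dataset so that the learnt classifier errs on testing inputs of interest. A certified defense bounds the damage. Its *certified accuracy* is the smallest testing accuracy over all attacks of a given size.

Most defenses certify each testing example individually (Rosenfeld et al., 2020; Levine and Feizi, 2021; Jia et al., 2021). This lets the attacker spend its entire budget again on every example. Jia et al. (2022) observed that one poisoned dataset has to serve for all testing examples, and they derived a *joint* certificate for radius nearest neighbors. They proposed extending joint certification to other algorithms. We study the question behind that proposal: **what is the best certified accuracy that any algorithm can achieve?**

For noisy labels, existing theory has two limitations. Let OPT be the error of the best hypothesis in a class of VC dimension $d$, and let $\eta$ be the poisoned fraction.

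First, *individual certification is inherently weak*. A deterministic algorithm can be forced to error $2\,\mathrm{OPT}$ (Hanneke et al., 2022). Randomized algorithms achieve $\mathrm{OPT}+\tilde\Theta(\sqrt{d\eta})$ (Chornomaz et al., 2025), which says nothing once $\eta\ge1/d$.

Second, *the theory of untargeted attacks needs a large testing dataset*. It transfers to $t$ testing examples through uniform convergence, at a cost of $\sqrt{d/t}$. This says nothing when $t\le d$.

We show that joint certification overcomes both limitations, and that its cost is $(d\eta/t)^{1/3}$. Our contributions are as follows:

- We give a deterministic algorithm with an explicit joint certificate that attains this rate, up to logarithmic factors, on finite domains and against label flipping.
- We prove a matching lower bound for all deterministic algorithms, using an attack that only flips labels.
- For every VC class and general poisoning, we determine when the certified accuracy can approach $1-\mathrm{OPT}$. In this generality our upper bound has exponent $1/6$, so we obtain the exact threshold but not the exact rate.
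- We show that secret randomness can beat the cube root while public randomness cannot. For one testing example, the two are known to be equivalent.

## 2 Problem Setup

**Learning setting:** Inputs lie in a set $\mathcal X$, taken countable only to avoid measurability conventions. Labels are $\pm1$. The class $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ has VC dimension $d\ge1$. A training dataset $S$ of size $n$ and a testing dataset $T$ of size $t$ are drawn i.i.d. from an arbitrary distribution $P$ on examples. Datasets are multisets.

For a dataset or distribution $Q$ and a function $f:\mathcal X\to[-1,1]$, let $L_Q(f)$ be the average of $(1-yf(x))/2$ over $Q$. For a classifier, this is its error rate. We write $\mathrm{err}(h,S)=|S|L_S(h)$ and $\mathrm{OPT}=\inf_{h\in\mathcal H}L_P(h)$.

A learning algorithm $\mathcal M$ maps a dataset to a classifier, which need not lie in $\mathcal H$. It may know all size parameters, but it does not see $T$. It is deterministic unless we say otherwise.

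**Data poisoning attacks:** The attacker sees $S$ and $T$. It forms $S^*$ by at most $e$ modifications, additions or removals, where $1\le e\le n/2$. We set $\eta=e/n$. A *label-flipping* attacker may only change labels.

**Certified accuracy:** Following Jia et al. (2022), we define
$$CA(e)=1-\max_{S^*}L_T(\mathcal M(S^*)).$$
The *certified excess error* of $\mathcal M$ is $\sup_P\big(\mathbb E[1-CA(e)]-\mathrm{OPT}\big)$. Let $\mathcal E$ be its infimum over deterministic algorithms. Let $\mathcal E_{\rm flip}\le\mathcal E$ be the same quantity for label flipping.

**Standard facts:** The letters $c,C$ denote positive absolute constants. We use the following results (Anthony and Bartlett, 1999; Boucheron et al., 2013).

- **(F1)** On $k$ inputs, $\mathcal H$ realizes at most $(k+1)^d$ labelings, and at most $(3k/d)^d$ if $k\ge d$.
- **(F2)** For any $k$ inputs and independent uniform signs $\sigma_j$, we have $\mathbb E\sup_h\sum_j\sigma_jh(x_j)\le C\sqrt{dk}$. Hence $\mathbb E\sup_h|L_Q(h)-L_P(h)|\le C\sqrt{d/k}$ for $Q\sim P^k$.
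- **(F3)** Even without attacks, every algorithm has worst-case expected excess error at least $c\min\{1,\sqrt{d/n}\}$.

## 3 Optimal Certified Accuracy

We first derive a joint certificate with the cube-root rate. We then show that no algorithm improves on this rate. Finally, we treat arbitrary classes on infinite domains.

### 3.1 Joint Certification via Short Lists

Our idea is to leave the attacker few classifiers to choose from. An attacker that can reach only $K$ classifiers gains about $\sqrt{\ln K/t}$ from knowing $T$. This holds even if it can change every individual prediction.

**Certifying a testing dataset:** Give each hypothesis in a finite class a fixed bonus $s(h)\ge0$. Let $\mathcal M(S)$ minimize $\mathrm{err}(h,S)-s(h)$, with ties broken in a fixed order. Define
$$\mathrm{List}(S)=\Big\{h:\ \mathrm{err}(h,S)-s(h)\le\min_{h'}\big[\mathrm{err}(h',S)-s(h')\big]+2e\Big\}.$$
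An attack changes each error count by at most $e$, so $\mathcal M(S^*)\in\mathrm{List}(S)$. Therefore, for all datasets $S$ and $T$,
$$CA(e)\ge1-\max_{h\in\mathrm{List}(S)}L_T(h).\tag{1}$$

**Choosing the bonuses:** Bonuses of size at most $\varepsilon n$ cost $\varepsilon$ in accuracy. We show that they can make every list have size about $\exp(2\eta\ln|\mathcal H|/\varepsilon)$. Balancing these two effects gives the following theorem.

**Theorem 1 (Joint Certification).**

*(a) If $\mathcal X$ is finite, then*
$$\mathcal E\le2\eta+C\sqrt{d/n}+\sqrt{\lambda/t}+2(D\eta/t)^{1/3},$$
*where $D=\ln(4|\mathcal H|)=O(d\ln(|\mathcal X|+1))$ and $\lambda=O(\ln n+\ln\ln(3|\mathcal X|))$.*

*(b) For every $\mathcal X$, the same bound holds for $\mathcal E_{\rm flip}$ with $D=O(d\ln n)$ and $\lambda=O(\ln n)$.*

*In both cases, certificate (1) attains the bound.*

*Proof.* See Appendix A. ∎

### 3.2 A Matching Attack

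We now bound the certified accuracy of an arbitrary algorithm. Attacking one prediction at a time does not work, because the flips aimed at one input may undo the progress on all the others.

Our attack instead puts a price $\mu$ on each flip and maximizes testing errors minus cost. This makes the attacker's preference between the two labels of an input change slowly with the training dataset. Accuracy forces that preference to change sign somewhere. So there are many training datasets on which the attacker is nearly indifferent, and on those a single testing label decides the prediction.

**Theorem 2 (Cube-Root Attack).** *Suppose that*
$$\max\{4/\sqrt t,\ \sqrt{d/n}\}\le\gamma\le\min\{1/2,\ (d\eta/t)^{1/3}\}.$$
*Then every algorithm has certified excess error at least $\gamma/144$ against label flipping. This also holds for randomized algorithms whose coins the attacker sees.*

*Proof.* Let $\alpha$ be the algorithm's certified excess error. We may assume $\alpha\le\gamma/60$. By decreasing $e$, possibly to a non-integer, we may also assume $\gamma^3=d\eta/t$. Put $N=\gamma n/d$ and $\mu=\gamma t/e$. The assumptions give
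$$\mu=\frac d{\gamma^2n}\le1,\qquad\mu N=\frac1\gamma,\qquad2\le N=\frac e{\gamma^2t}\le\frac e{16},\qquad\gamma t\ge32.\tag{2}$$

*Step 1: the distributions.* Name $d$ shattered inputs $1,\dots,d$. For $b\in[-1,1]^d$, define $P_b$ as follows. The input $i$ is uniform. With probability $\gamma$ the example is *informative*, and its label has mean $b_i$. Otherwise it is *fair*, and its label is uniform. A prediction vector $v\in\{\pm1\}^d$ has excess error $\frac\gamma{2d}\sum_i(|b_i|-b_iv_i)$.

Let $R(S)$ be the set of prediction vectors that the attacker can reach from $S$. Let $g_i$ be minus the sum of the labels of the fair testing examples at input $i$. The vector $g$ is symmetric and independent of $S$, and its law does not depend on $b$. For every $b$,
$$\mathbb E\max_{v\in R(S)}\frac1d\sum_i(|b_i|-b_iv_i)\le\frac{2\alpha}\gamma,\tag{3}$$
$$\mathbb E\max_{v\in R(S)}\langle g,v\rangle\le2\alpha t.\tag{4}$$
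For (3), the attacker picks the maximizer without looking at $T$.

For (4), it picks a maximizer $v$ of $\langle g,v\rangle$. The number of errors on fair examples is half their number plus $\langle g,v\rangle/2$. Given the inputs and types of the testing examples, the informative labels are independent of $v$. So an informative example at $i$ is misclassified with probability at least $(1-|b_i|)/2$. The expected number of errors is therefore at least $t\,\mathrm{OPT}+\mathbb E\langle g,v\rangle/2$, which proves (4).

*Step 2: the attack.* Draw $b$ uniformly from $[-1,1]^d$. Let $\omega$ record the inputs and types of the training examples, the fair training labels, and the algorithm's coins. Let $N_i$ be the number of informative training examples at $i$, and let $k_i$ count those with label $+1$.

Given $\omega$, the pairs $(b_i,k_i)$ are independent. Each $k_i$ is binomial with a uniform success probability, so it is uniform on $\{0,\dots,N_i\}$. The algorithm's prediction vector is a function $F(k)$, and changing $k$ to $k'$ takes $\|k-k'\|_1$ flips.

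Define $V(k,g)=F(k')$, where $k'$ maximizes
$$\langle g,F(k')\rangle-\mu\|k-k'\|_1\quad\text{subject to}\quad\|k-k'\|_1\le e/2.\tag{5}$$
Ties are broken in a fixed order. Increasing $g_i$ cannot decrease $V_i$, as one sees by adding the two optimality inequalities.

Let $I$ be the input of the last testing example. Define $g'$ like $g$, using the other $t-1$ examples. Let $\mathbf 1_I$ be the $I$th unit vector. Call the last example *pivotal* if
$$V_I(k,g'+\mathbf 1_I)=1\quad\text{and}\quad V_I(k,g'-\mathbf 1_I)=-1.$$
The quantity $\langle g,V\rangle$ is the sum of $-yV_x$ over the fair testing examples $(x,y)$. Averaging over one fair label and using monotonicity gives
$$\mathbb E\langle g,V(k,g)\rangle=t(1-\gamma)\Pr[\text{pivotal}].\tag{6}$$

*Step 3: good lines.* Condition on $\omega$, on $I=i$, on $g'$, and on all coordinates of $k$ except $k_i$. Then $k$ is uniform on a line $k^{(0)},\dots,k^{(N_i)}$. Let $B$ be the set of count vectors within distance $e/2$ of some point of this line. Call the line *good* if the following hold:

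1. $N_i\le8N$.
2. The values of $\langle g',F(\cdot)\rangle$ on $B$ differ by at most $\gamma t/4$.
3. $V_i(k^{(j)},g')$ is not constant in $j$.

Condition 1 fails with probability at most $1/8$, by Markov's inequality.

When condition 1 holds, (2) shows that all of $B$ is within distance $e$ of $k$. The range in condition 2 is then at most
$$\max_{v\in R(S)}\langle g',v\rangle+\max_{v\in R(S)}\langle-g',v\rangle.$$
The vector $g$ equals $g'$ plus an independent term of mean zero. By Jensen's inequality, symmetry and (4), this nonnegative sum has expectation at most $4\alpha t$. So the probability that condition 1 holds and condition 2 fails is at most $16\alpha/\gamma$.

Under our conditioning, $b_i$ is still uniform. If condition 3 fails, then $|b_i|-b_iV_i(k,g')$ has conditional mean $1/2$. This quantity is always nonnegative. Its overall mean is at most $2\alpha/\gamma$ by (3), because $V(k,g')\in R(S)$ and $I$ is independent of $(b,\omega,k,g')$. So condition 3 fails with probability at most $4\alpha/\gamma$.

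Since $1/8+20\alpha/\gamma<1/2$, the line is good with probability at least $1/2$.

*Step 4: a good line has many pivotal points.* Fix a good line. Consider problem (5) at $k^{(j)}$ with the vector $g'+z\mathbf 1_i$, where $|z|\le1$. A point of $B$ farther than $e/2$ from $k^{(j)}$ pays more than
$$\mu e/2=\gamma t/2\ge\gamma t/4+2.$$
By condition 2, it is strictly worse than $k^{(j)}$ itself. Hence we may replace the constraint in (5) by $k'\in B$, which does not depend on $j$.

Define
$$W_\pm(j)=\max\big\{\langle g',F(k')\rangle-\mu\|k^{(j)}-k'\|_1:\ k'\in B,\ F_i(k')=\pm1\big\}.$$
Both sets are nonempty by condition 3. Let $\theta=(W_--W_+)/2$. Each of $W_\pm$ changes by at most $\mu$ per step in $j$, so the same holds for $\theta$. Moreover, $V_i(k^{(j)},g'+z\mathbf 1_i)$ equals $1$ if $z>\theta(j)$, and it equals $-1$ if $z<\theta(j)$.

By condition 3, $\theta$ takes both a nonnegative and a nonpositive value. So some $j_0$ has $|\theta(j_0)|\le\mu/2\le1/2$. Every $j$ with $|j-j_0|<1/(2\mu)$ then has $|\theta(j)|<1$, which makes the last example pivotal. The fraction of such $j$ is at least
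$$\min\Big\{1,\frac1{2\mu(N_i+1)}\Big\}\ge\frac1{18\mu N}=\frac\gamma{18}.$$
Thus $\Pr[\text{pivotal}]\ge\gamma/36$. By (4) and (6), we get $2\alpha t\ge t\gamma/72$. ∎

**Deriving the full lower bound:** The remaining terms come from (F3) and from two attacks on a single input.

**Theorem 3.** *For every class of VC dimension $d\ge1$ and every $e\ge\sqrt{2n}$,*
$$\mathcal E\ge\mathcal E_{\rm flip}\ge c\min\Big\{1,\ \eta+\sqrt{d/n}+1/\sqrt t+(d\eta/t)^{1/3}\Big\}.$$

*Proof.* See Appendix B. ∎

For $e\ge\sqrt{2n}$, Theorems 1 and 3 determine $\mathcal E_{\rm flip}$ for every class up to factors logarithmic in $n$. They determine $\mathcal E$ up to factors logarithmic in $n$ and $|\mathcal X|$. When $\ln|\mathcal H|=O(d)$, the cube-root terms match up to a constant.

### 3.3 Joint Certification for Every VC Class

On an infinite domain, the candidate hypotheses have to be built from the training inputs. A poisoned input can then introduce a new candidate tailored to $T$, so fixed bonuses no longer suffice. We use a vote instead.

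**Constructing the voters:** Fix $\varepsilon\in(0,1/2]$ and a subsample size $m$. For a subsample $G$, consider all pairs $(a,a')$ of labelings of $G$ realized by $\mathcal H$. Give each pair the weight
$$w_G(a,a')=\exp\big(-\varepsilon\,\mathrm{err}(a,G)-\mathrm{dist}(a,a')\big),$$
where dist is the Hamming distance.

A voter draws $G$ from the training dataset without replacement. It then draws a pair with probability proportional to $w_G$, and uses a fixed hypothesis $h_{G,a'}\in\mathcal H$ that realizes $a'$. The first labeling provides accuracy. The second ensures that all hypotheses realizing $a'$ typically agree on most of $T$, so the attacker gains little by choosing among them.

**Rounding the vote:** Let $p_S(x)\in[-1,1]$ be the exact expectation of a voter's prediction. A plain majority vote could double the error, so we learn a threshold. Define the ramp loss
$$\psi(z,y)=\min\{1,\max\{0,1-yz/\varepsilon\}\}.$$
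The algorithm chooses the smallest $u\in[-1,1]$ that minimizes the training average of $\psi(p_S(x)-u,y)$. It predicts $\mathrm{sign}(p_S(x)-u)$, with $\mathrm{sign}(0)=1$. This algorithm is deterministic.

**Theorem 4.** *Let $\Gamma=\eta+d/n+1/t+d\eta/t$, and suppose $\Gamma\le1/2$. For every class of VC dimension $d$,*
$$\mathcal E\le C\big(\Gamma\ln(1/\Gamma)\big)^{1/6}.$$

*Proof.* See Appendix C. ∎

Combining Theorems 3 and 4 gives a characterization without logarithmic factors.

**Corollary.** *Along any sequence of classes and parameters with $e\ge\sqrt{2n}$, we have $\mathcal E\to0$ if and only if $\eta$, $d/n$, $1/t$ and $d\eta/t$ all tend to zero.*

## 4 Evaluation

Our evaluation is analytical.

**Comparing with earlier bounds:** The first two rows below were proved for attackers that modify examples.

| Method | Certified excess error |
|---|---|
| Individual, deterministic (Hanneke et al., 2022) | $O(\mathrm{OPT}+d\eta)$ |
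| Individual, randomized (Chornomaz et al., 2025) | $\tilde O(\sqrt{d\eta})$ |
| Empirical risk minimization with (F2) | $O(\eta+\sqrt{d/n}+\sqrt{d/t})$ |
| Theorems 1 and 3 | $\tilde\Theta(\eta+\sqrt{d/n}+1/\sqrt t+(d\eta/t)^{1/3})$ |

For instance, take $t=d$, $n=d^2$ and $\eta=d^{-1/2}$. The first three bounds are trivial, while the last is $\tilde\Theta(d^{-1/6})$. Theorem 4 gives vanishing excess error here for every class.

**Impact of $t$:** Fix a small target excess error $\varepsilon$, with $n\gg d/\varepsilon^2$ and $t\gg\lambda/\varepsilon^2$. In the settings of Theorem 1, the largest tolerable poisoning size is
$$\tilde\Theta\big(n\min\{\varepsilon,\ \varepsilon^3t/d\}\big).$$
It grows linearly in the number of jointly certified examples until $t\approx d/\varepsilon^2$. In the worst case, no distance metric, base classifier or grouping strategy tolerates more.

**Comparing public and secret randomness:** For $t=1$, Chornomaz et al. (2025) proved that any guarantee achievable with secret coins is achievable with public coins. This fails for joint certification. With secret coins, the attacker maximizes the testing error averaged over the coins.

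**Theorem 5.** *Let $\mathcal H$ contain all labelings of $d\ge4096$ inputs. Let $t=d$ and $\eta=1/d$, and let $n$ be sufficiently large. Against label flipping, every algorithm with public coins has excess error at least $d^{-1/3}/144$. Some algorithm with secret coins has excess error $O(\sqrt{\ln d/d})$.*

*Proof.* See Appendix D. ∎

## 5 Related Work

**Certified defenses:** Randomized smoothing (Rosenfeld et al., 2020), partition aggregation (Levine and Feizi, 2021) and bagging (Jia et al., 2021) certify individual predictions. Jia et al. (2022) introduced joint certification against poisoning. Chen et al. (2022) computed joint certificates for bagging by integer programming, and Sosnin et al. (2026) used mixed-integer programming for exact certification. These works certify a given algorithm, whereas we optimize over algorithms.

**Learning under poisoning:** The case $t=1$ is instance-targeted poisoning (Gao et al., 2021; Hanneke et al., 2022; Chornomaz et al., 2025). The limit $t\to\infty$ corresponds to nasty noise (Bshouty et al., 2002; Blanc, 2026). Our $\eta$ lower bound is the standard indistinguishability argument from the latter setting. Our $1/\sqrt t$ lower bound adapts the intermediate-value argument of Hanneke et al. (2022).

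**Stability:** Exponential bonuses appear in perturbed-leader algorithms (Kalai and Vempala, 2005). The near-tie bound in Appendix A is due to Miller et al. (2015), as stated by Elkin and Neiman (2017, Lemma 1). Short lists of outputs are also central to list replicability (Chase et al., 2023).

Our voters build on the exponential mechanism (McSherry and Talwar, 2007) over labelings of a subsample, as used by Beimel et al. (2015), Dagan and Feldman (2020), and Chornomaz et al. (2025). The last of these keeps the subsample free of poisoned examples with high probability. Our subsamples may contain many poisoned examples.

## 6 Conclusion and Future Work

We showed that joint certification on noisy data follows a cube-root law, and we identified when it can match the best hypothesis of an arbitrary VC class. Three questions remain: 1) whether the exponent $1/3$ holds for general poisoning on infinite domains, 2) what the optimal rate is with secret randomness, and 3) which classes admit efficient algorithms with these guarantees, since ours enumerate hypotheses or subsamples.

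## A Proof of Theorem 1

(a) Let $\mathcal S$ be the set of all datasets of size $n$, so $|\mathcal S|\le(2|\mathcal X|)^n$. Set
$$\varepsilon=(D\eta/t)^{1/3},\qquad\kappa=\frac D{\varepsilon n},\qquad\lambda=\ln\big(2\ln(4|\mathcal S|)\big),\qquad K=\big\lceil\exp(2\kappa e)\ln(4|\mathcal S|)\big\rceil.$$
Draw the bonuses independently from the exponential distribution of rate $\kappa$. Some bonus exceeds $\varepsilon n$ with probability at most $|\mathcal H|\exp(-D)=1/4$.

Fix $S$, and suppose $|\mathcal H|>K$, since otherwise the list is already short. Condition on the $(K+1)$st largest value of $s(h)-\mathrm{err}(h,S)$, and on which $K$ hypotheses exceed it. By memorylessness, their excesses are independent, and each stochastically dominates an exponential variable of rate $\kappa$. If the list has more than $K$ members, all these excesses are at most $2e$. Hence
$$\Pr\big[|\mathrm{List}(S)|>K\big]\le\big(1-\exp(-2\kappa e)\big)^K\le\frac1{4|\mathcal S|}.$$
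By a union bound, there are bonuses in $[0,\varepsilon n]$ for which every $S\in\mathcal S$ has a list of size at most $K$. Fix such bonuses.

Every $h\in\mathrm{List}(S)$ satisfies $L_S(h)\le\min_{h'}L_S(h')+2\eta+\varepsilon$. By (F2),
$$\mathbb E\max_{h\in\mathrm{List}(S)}L_P(h)\le\mathrm{OPT}+2\eta+\varepsilon+C\sqrt{d/n}.$$
The list is independent of $T$, and $\ln K\le2D\eta/\varepsilon+\lambda$. The maximal inequality for $K$ sub-Gaussian variables gives
$$\mathbb E\max_{h\in\mathrm{List}(S)}\big(L_T(h)-L_P(h)\big)\le\sqrt{\frac{\ln K}{2t}}\le\varepsilon+\sqrt{\lambda/t}.$$
Adding the two bounds and applying (1) proves (a).

(b) Label flipping leaves the multiset of training inputs unchanged. For each such multiset, fix a subclass $\mathcal H_0$ with one hypothesis for each realized labeling. By (F1), $|\mathcal H_0|\le(n+1)^d$. Let $\mathcal S$ consist of the at most $2^n$ datasets with these inputs, and fix bonuses as in (a) with $D=\ln(4(n+1)^d)$. The minimum training error over $\mathcal H_0$ equals that over $\mathcal H$, and the list is still independent of $T$. The rest of the argument is unchanged. ∎

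## B Proof of Theorem 3

Let an algorithm have certified excess error $\alpha$ against label flipping. Inequalities (3) and (4) hold for every $\gamma\in(0,1/2]$ and any number of shattered inputs. We apply them with one input.

*The term $\eta$.* Take $\gamma=\eta/2$. Couple the training datasets for $b=1$ and $b=-1$ so that they differ only on informative examples. With probability at least $1/2$, there are at most $e$ of these. The two reachable sets then share a prediction, which is wrong for one value of $b$. Adding (3) for both values gives $1\le4\alpha/\gamma$, so $\alpha\ge\eta/8$.

*The term $1/\sqrt t$.* Take $\gamma=1/2$. The probability of predicting $+1$ without attack is continuous in $b$. If it never equals $1/2$, then the prediction is wrong with probability above $1/2$ at $b=1$ or at $b=-1$. In that case, (3) gives $\alpha\ge1/4$.

Otherwise, fix $b$ at which it equals $1/2$. Two independent training datasets then give different predictions with probability $1/2$. By Chebyshev's inequality, their numbers of positive labels differ by more than $e$ with probability at most $n/(2e^2)\le1/4$. So $R(S)=\{\pm1\}$ with probability at least $1/4$. Since $g$ has mean zero and is independent of $S$, inequality (4) gives $2\alpha t\ge\mathbb E|g|/4$.

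We have $\mathbb Eg^2=t/2$ and $\mathbb Eg^4\le5t^2/4$. By Hölder's inequality,
$$\mathbb E|g|\ge(\mathbb Eg^2)^{3/2}/(\mathbb Eg^4)^{1/2}\ge c\sqrt t.$$
Hence $\alpha\ge c/\sqrt t$.

*The remaining terms.* By (F3), $\alpha\ge c\min\{1,\sqrt{d/n}\}$. Now let $\gamma=\min\{1/2,(d\eta/t)^{1/3}\}$. If $\gamma<\max\{4/\sqrt t,\sqrt{d/n}\}$, the bounds above give $\alpha\ge c\gamma$. Otherwise Theorem 2 does. ∎

## C Proof of Theorem 4

We use three more standard results.

- **Hoeffding's comparison** (Hoeffding, 1963; for vectors, Gross and Nesme, 2010). A convex function of a sample sum has no larger expectation without replacement than with replacement. In particular, (F2) also holds for subsamples of a dataset.
- **Han's inequality.** For a random vector with $k$ coordinates, the average entropy of $m$ uniformly chosen coordinates is at least $m/k$ times the total entropy.
- **Symmetrization and contraction.** Let $\mathcal F$ be a fixed class, let $Q\sim P^k$, and let $\Psi_Q(f)$ be the average of $\psi(f(x),y)$ over $Q$. For either choice of sign,
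$$\mathbb E\sup_{f\in\mathcal F}\pm\big(\Psi_Q(f)-\Psi_P(f)\big)\le\frac2{\varepsilon k}\,\mathbb E\sup_{f\in\mathcal F}\sum_{j=1}^k\sigma_jf(x_j).\tag{7}$$

The main step is to show that the votes reachable by the attacker cannot fit random signs on $T$.

**Lemma.** *Suppose $40t\le m\le n/2$, and $\mathcal H$ realizes at most $\exp(\varepsilon^2m)$ labelings on any $2m$ inputs. If $x_1,\dots,x_t$ are the testing inputs, then*
$$\mathbb E_{S,T,\sigma}\sup_{S^*}\sum_{j=1}^t\sigma_jp_{S^*}(x_j)\le83\varepsilon^2t+\frac{14\eta m}{\varepsilon^2}.$$

*Proof. Step 1: removing the attacker.* Fix $T$ and $\sigma$. Let $\varphi(h)=\exp(\varepsilon^2\sum_j\sigma_jh(x_j))$, and define
$$Z(G)=\sum_{a,a'}w_G(a,a'),\qquad Z_\varphi(G)=\sum_{a,a'}w_G(a,a')\max_{h\text{ realizes }a'}\varphi(h).$$
Put $\Phi(G)=\ln(Z_\varphi(G)/Z(G))$.

Adding any example to $G$ splits each pair into at most four pairs and multiplies their weights by factors in $[\exp(-2),1]$. At least one new pair keeps the old maximum of $\varphi$, and none exceeds it. So each of $Z$ and $Z_\varphi$ changes by a factor in $[\exp(-2),4]$. Replacing an example therefore changes $\Phi$ by at most $2(2+\ln4)<7$.

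An attack consists of at most $e$ single edits, and every intermediate dataset has size at least $n/2$. The subsamples before and after one edit can be coupled so that they agree except with probability at most $2m/n$. Otherwise they differ by one replacement. Together with Jensen's inequality, this gives
$$\varepsilon^2\sum_j\sigma_jp_{S^*}(x_j)\le\mathbb E_{G\subseteq S^*}\Phi(G)\le\mathbb E_{G\subseteq S}\Phi(G)+14\eta m.\tag{8}$$
The right side does not depend on $S^*$. After averaging over $S$, the subsample $G$ has law $P^m$ and is independent of $T$.

*Step 2: averaging over the signs.* Let $\rho(a,a')$ be the largest number of testing inputs on which a hypothesis realizing $a$ and a hypothesis realizing $a'$ disagree. Put
$$Y=\sum_{a,a'}w_G(a,a')\exp(\rho(a,a')).$$
Fix a hypothesis $h_a$ realizing each $a$. Every $h$ realizing $a'$ satisfies $\varphi(h)\le\varphi(h_a)\exp(2\varepsilon^2\rho(a,a'))$. Also, $\mathbb E_\sigma\varphi(h_a)\le\exp(\varepsilon^4t/2)$. Since $2\varepsilon^2\le1$, two applications of Jensen's inequality give
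$$\mathbb E_\sigma\Phi(G)\le\varepsilon^4t/2+2\varepsilon^2\ln\big(Y/Z(G)\big).\tag{9}$$

*Step 3: exchanging training and testing examples.* Condition on the pool of $m+t$ examples in $G$ and $T$. The split of the pool is then uniformly random. Let $q=t/(m+t)\le1/40$. For a pair $(A,A')$ of realized labelings of the pool, define
$$\delta_j=\mathbb I(A_j\ne A'_j),\qquad c_j=\varepsilon\,\mathbb I(A_j\ne y_j)+\delta_j,\qquad J=\sum_j\delta_j,\qquad U=\sum_jc_j.$$
Each pair $(a,a')$ has an extension to the pool that attains $\rho(a,a')$, and distinct pairs have distinct extensions. Hence
$$Y\le\sum_{A,A'}\exp\Big(-U+\sum_{j\in T}(c_j+\delta_j)\Big).$$
Checking the two values of $\delta_j$ shows that $\exp(c_j+\delta_j)-1\le c_j+\varepsilon^2+19\delta_j$. Hoeffding's comparison then yields
$$\mathbb EY\le\exp(\varepsilon^2t)\,Z',\qquad\text{where }Z'=\sum_{A,A'}\exp\big(-(1-q)U+19qJ\big).$$

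Normalize the summands of $Z'$ to a distribution on pairs. Let $H$ be its entropy, and let $\bar U,\bar J$ be the means of $U,J$ under it. Then
$$\ln Z'=H-(1-q)\bar U+19q\bar J.$$
Restrict this distribution to $G$. By the Gibbs variational principle, $\ln Z(G)$ is at least the entropy of the restriction minus the mean of $\sum_{j\in G}c_j$. Averaging over the split and using Han's inequality gives
$$\mathbb E\ln Z(G)\ge(1-q)(H-\bar U).$$
Therefore $\mathbb E\ln(Y/Z(G))\le\varepsilon^2t+qH+19q\bar J$.

The bound on the number of labelings gives $H\le2\varepsilon^2m$. Given $A$, the labeling $A'$ has probability proportional to $\exp(-(1-20q)J)$, and the choice $A'=A$ has $J=0$. So $(1-20q)\bar J$ is at most the conditional entropy of $A'$, which gives $\bar J\le2\varepsilon^2m$. As $qm\le t$, we obtain
$$\mathbb E\ln\big(Y/Z(G)\big)\le41\varepsilon^2t.$$
Substituting this into (9) and (8) proves the lemma. ∎

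**Choosing the parameters:** We may assume that $\Gamma$ is below a small absolute constant, since $\mathcal E\le1$. Set
$$\Lambda=\ln(1/\Gamma),\qquad\varepsilon=(\Gamma\Lambda)^{1/6},\qquad m=\lceil d\Lambda/\varepsilon^2\rceil+40\lceil\varepsilon^{-4}\rceil.$$
Since $n\ge d/\Gamma$, we have $m\le n/2$. Since $6\Lambda/\varepsilon^2\le1/\Gamma$, we have $d\ln(6m/d)\le\varepsilon^2m$. By (F1), this gives the counting assumption of the lemma.

Let $t'=\min\{t,\lfloor m/40\rfloor\}$. The error rate on $T$ is the average of the error rates on its subsets of size $t'$. So it suffices to bound $\mathbb E[1-CA(e)]$ for a testing dataset of size $t'$. The definition of $\Gamma$ gives
$$t'\ge\varepsilon^{-4},\qquad\eta m/t'\le\eta m/t+80\eta=O(\varepsilon^4).\tag{10}$$

**Bounding the training loss:** Fix any $S^*$. Under a Gibbs distribution, the mean energy is at most the minimum energy plus the logarithm of the number of states. So on each subsample $G$,
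$$\mathbb E\big[\varepsilon\,\mathrm{err}(a,G)+\mathrm{dist}(a,a')\big]\le\varepsilon\min_h\mathrm{err}(h,G)+2\varepsilon^2m.$$
The left side is at least $\varepsilon\,\mathbb E\,\mathrm{err}(a',G)$. We average over $G\subseteq S^*$ and use (F2) with $\sqrt{d/m}\le\varepsilon$. This gives
$$L_{S^*}(p_{S^*})\le\min_hL_{S^*}(h)+O(\varepsilon).$$

For $p\in[-1,1]$ and $u$ uniform on $[-1,1]$, the mean of $\psi(p-u,y)$ is at most $(1-yp+\varepsilon)/2$. Hence the function $f^*=p_{S^*}-u$ selected by the algorithm satisfies $\Psi_{S^*}(f^*)\le\min_hL_{S^*}(h)+O(\varepsilon)$. The empirical distributions of $S$ and $S^*$ are within total variation distance $\eta\le\varepsilon$. So for every attack,
$$\Psi_S(f^*)\le\min_hL_S(h)+O(\varepsilon).\tag{11}$$

**Bounding the testing loss:** Each $f^*$ is a convex combination of hypotheses, shifted by a constant in $[-1,1]$. By (7) and (F2),
$$\mathbb E\sup_{S^*}\big(\Psi_P(f^*)-\Psi_S(f^*)\big)\le\frac C\varepsilon\sqrt{d/n}=O(\varepsilon).\tag{12}$$
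Given $S$, the family of all functions $p_{S^*}-u$ does not depend on $T$. By (7), the lemma and (10),
$$\mathbb E\sup_{S^*}\big(\Psi_T(f^*)-\Psi_P(f^*)\big)\le\frac2\varepsilon\Big(83\varepsilon^2+\frac{14\eta m}{\varepsilon^2t'}+\frac1{\sqrt{t'}}\Big)=O(\varepsilon).\tag{13}$$
Finally, the testing error of $\mathrm{sign}(f^*)$ is at most $\Psi_T(f^*)$, and $\mathbb E\min_hL_S(h)\le\mathrm{OPT}$. Adding (11), (12) and (13) gives $\mathbb E[1-CA(e)]\le\mathrm{OPT}+O(\varepsilon)$. ∎

## D Proof of Theorem 5

The lower bound is Theorem 2 with $\gamma=d^{-1/3}$.

For the upper bound, let $P_i$ be the probability of input $i$. Let $n_i$ and $t_i$ count its occurrences in $S$ and $T$, and let $Y_i$ be the sum of its training labels. Let $p_i$ be $Y_i/(\varepsilon(n_i+n/d))$ clipped to $[-1,1]$. The algorithm predicts $+1$ at input $i$ with probability $(1+p_i)/2$.

Without attack, its training error exceeds the minimum by
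$$\frac1{2n}\sum_i(|Y_i|-Y_ip_i)\le\frac1{2n}\sum_i\varepsilon(n_i+n/d)=\varepsilon.$$
So its excess error is at most $\varepsilon+o(1)$ as $n\to\infty$, uniformly in $P$.

One flip at input $i$ changes the expected testing error by at most $t_i/(\varepsilon t(n_i+n/d))$. With probability $1-o(1)$, uniformly in $P$, every $i$ satisfies $n_i+n/d\ge n(dP_i+1)/(2d)$. On this event, an attack adds at most
$$\frac{2\eta}\varepsilon\max_i\frac{t_i}{dP_i+1}.$$
Since $t_i$ is binomial with parameters $d$ and $P_i$, we have $\mathbb E\exp(t_i/(dP_i+1))\le\exp(2)$. So the maximum has expectation at most $\ln d+2$. The total excess error is at most
$$\varepsilon+\frac{2(\ln d+2)}{\varepsilon d}+o(1).$$
Taking $\varepsilon=\sqrt{\ln d/d}$ completes the proof. ∎
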